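# Learning Tensor-Product Features from a Discrete Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) regression on $d$ known features of the treatment requires an instrument with at least $d$ values. Nonparametric IV regression on a continuous treatment requires infinitely many. When some confounders are observed, deep feature IV regression (DFIV) uses a model between these two: a tensor product of $d$ *learned* treatment features with learned confounder features. We ask how many instrument values this model needs, and show that the answer is $d+1$. Suppose that the first stage acts through a scalar index, and that two observed confounders move this index in different directions under different instrument values. Then $d+1$ values globally identify almost every structural function of rank $d$, under the completeness condition that a continuous instrument would also need. With $d$ values identification fails, and the observable regression function reveals the failure. The discrete instrument adds no ill-posedness. For a known first stage, we give an estimator whose rate cannot be improved even with a continuous instrument. The results extend to vector indices.

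## 1 Introduction

IV regression learns the effect of a treatment on an outcome when the two share a hidden cause. It relies on an instrument, a variable that moves the treatment and has no other route to the outcome. Credible instruments often take very few values. An airline that wants to know its demand curve may have a fuel surcharge with three levels, while its prices vary continuously. In each market, the data then give three linear measurements of an unknown curve.

The classical order condition says that $d$ known basis functions call for $d$ instrument values; Newey and Stouli (2018) give a version for heterogeneous coefficients. Without a known basis, one needs a completeness condition (Newey and Powell, 2003). No finitely supported instrument satisfies it for a continuous treatment.

One way around this is to assume more about the noise. Full independence and monotonicity permit identification with a small instrument support (D'Haultfœuille and Février, 2015; Torgovitsky, 2015). We keep the usual conditional mean restriction.

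Another way is to use observed confounders. Caetano and Escanciano (2021) show that a binary instrument can suffice when its effect on the treatment varies with covariates that enter the outcome separably. Brinch et al. (2017) use separability in a similar way. This is the closest earlier work, and the idea of exploiting first stage heterogeneity comes from it. Separability, however, forbids those covariates from modifying the treatment effect.

More recently, Xu et al. (2021) introduced DFIV, which learns features with neural networks. For an observed confounder $O$, they use the model $u^\top(\psi(X)\otimes\xi(O))$, so that stage 1 need only predict $\psi(X)$. In this model every market has its own demand curve, and all the curves lie in one unknown space of dimension $d$. Later theory gives rates for deep features (Kim et al., 2025) and for IV regression with observed covariates (Shen et al., 2025). To our knowledge, nobody has asked what the tensor product does for identification.

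In this paper, we show that learning all $d$ treatment features costs exactly one instrument value. With a scalar index, two continuous confounders suffice however large $d$ is, and both may modify the effect. Our heterogeneity condition involves only the observable first stage. We also prove that identification is Lipschitz stable, and we find the local minimax rate. It is the sum of an ill-posed rate that does not involve the confounders and an ordinary regression rate in the confounders.

The problem is a continuous form of matrix completion with $d+1$ entries per column, studied for finite matrices by Pimentel-Alarcón et al. (2016). Counting parameters does not work here, because the unknowns are functions. We combine a compactness argument from additive models (Breiman and Friedman, 1985), the smallness of spaces of linear superpositions (Vitushkin and Henkin, 1967), and a transversality argument in the manner of Smale (1965). We prove the versions that we need.

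Section 2 sets up the problem. Section 3 states the identification results, and Section 4 gives the estimator. Section 5 treats examples, including the demand design benchmark. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Setting with Observable Confounders

We observe a treatment $X$, an outcome $Y$, an instrument $Z\in\{1,\dots,L\}$ with $L\ge2$, and a confounder $O\in\mathcal O=[0,1]^p$. The density of $O$ is bounded above and away from zero, and $\pi_l(o)=P(Z=l\mid O=o)$ is bounded away from zero. The model is
$$Y=f(X,O)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z,O]=0,\qquad f(x,o)=\xi(o)^\top\psi(x),$$
where $\psi$ and $\xi$ are unknown maps into $\mathbb R^d$. This is the DFIV model with the weights $u$ absorbed into $\xi$. We call $d$ the *rank*.

### 2.2 The First Stage

We assume that the treatment depends on $(Z,O)$ through an index:
$$X\mid Z=l,\,O=o\ \sim\ Q(\cdot\mid m_l(o)).$$
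Here $m_l$ is a $C^d$ map into a compact cube $\mathcal T\subset\mathbb R^q$, and $Q$ is a Markov kernel. The treatment space is arbitrary. Location families and exponential families have this form.

Write $\Psi(t)=Q\psi(t)=\int\psi(x)\,Q(dx\mid t)$. For a function $g$ of the index with values in $\mathbb R^k$, let $[g](o)$ be the $L\times k$ matrix with rows $g(m_l(o))^\top$. The data determine
$$r(o):=\big(\mathbb E[Y\mid Z=l,O=o]\big)_{l\le L}=[\Psi](o)\,\xi(o).$$
A continuous instrument that moved the index freely would instead reveal
$$F(t,o)=\xi(o)^\top\Psi(t)\qquad\text{for every }t.$$

Call an interior point $o$ *informative* if $m_1(o),\dots,m_L(o)$ are distinct and the Jacobian of $(m_k,m_l)$ at $o$ has rank $2q$ for all $k\ne l$. For $q=1$, this says that no two of the gradients are parallel. The condition concerns pairs only, so it can hold with $p=2q$ for every $L$. Let $I$ be the open set of all values $m_l(o)$ at informative points.

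**Assumption 1.** Almost every $o$ is informative, and $I$ is connected.

### 2.3 Generic Features

Let $\mathcal B_X$ be a separable Banach space of treatment features such that $Q:\mathcal B_X\to C^d(\mathcal T)$ is bounded and its range is dense in $C(\mathcal T)$. Let $\mathcal B_O$ be a separable Banach space that embeds continuously in $C^d(\mathcal O)$ and densely in $C(\mathcal O)$.

Fix any Gaussian measures with full support on $\mathcal B_X^d$ and $\mathcal B_O^d$. A statement holds for *almost every pair* if, for almost every $\psi$, it holds for almost every $\xi$. The spaces may consist of analytic functions, so roughness plays no part. We also allow an intercept, meaning that $\psi_1\equiv1$ and only the other treatment features are drawn.

A *competitor of rank $e$* is a pair $(\psi',\xi')$ of maps into $\mathbb R^e$, with $\Psi'\in C^d(\mathcal T)$ and $\xi'$ merely measurable. It *fits* if $r'=r$ almost everywhere. Competitors need not be generic.

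## 3 The Order Condition for Learned Features

**Theorem 1.** *Under Assumption 1, the following hold for almost every pair $(\psi,\xi)$.*

*(a) If $L\ge d+1$, every fitting competitor of rank $d$ satisfies $\Psi'=M\Psi$ on $I$ and $\xi'=M^{-\top}\xi$ almost everywhere, for one invertible matrix $M$. Hence $F'(\cdot,o)=F(\cdot,o)$ on $I$ for almost every $o$.*

*(b) If $L\le d$, some fitting competitor of rank $d$ has a different $F$, and no competitor of rank less than $L$ fits.*

In case (a), the discrete instrument identifies everything that a continuous instrument with index range $I$ would. If $Q\chi=0$ on $I$ implies $\chi(X)=0$ almost surely, then $\psi'=M\psi$, and so $f'=f$. This completeness condition pools all values of $O$. It holds, for example, for a Gaussian location family.

The rank need not be known. Since $M$ is invertible, no competitor of lower rank fits in case (a). Thus some model of rank below $L$ fits exactly when the order condition holds, and the smallest rank that fits is then the true one.

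**The role of the extra value.** From now on let $L=d+1$. Define $N(o)\in\mathbb R^L$ by
$$N(o)^\top y=\det\big(y,[\Psi](o)\big).\tag{1}$$
Then $N^\top r=0$. This equation is free of $\xi$ and holds on a $p$-dimensional set, while its unknowns are functions of only $q$ variables.

**Stability.** The proof of Theorem 1 isolates a set of *regular* pairs, which contains almost every pair (Appendix A.3). Fix non-integers $\alpha,\beta>d$ and a norm on treatment features with $\|Q\chi\|_{C^\alpha(\mathcal T)}\le C\|\chi\|_{\mathcal H}$. Let
$$\mathcal F=\{(\psi,\xi):\|\psi\|_{\mathcal H}\le R,\ \|\xi\|_{C^\beta}\le R\}.$$
Fix a regular pair $(\psi^\circ,\xi^\circ)\in\mathcal F$ and a compact set $J\subset I$. Fix also a compact set $\mathcal O_0$ of informative points at which $[\Psi^\circ]$ has rank $d$. It can have probability arbitrarily close to one. A *neighborhood* is a set of pairs in $\mathcal F$ with $\|\Psi-\Psi^\circ\|_\infty+\|\xi-\xi^\circ\|_\infty$ below some positive number.

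**Theorem 2.** *Under Assumption 1, there are a neighborhood $\mathcal N$ and a constant $C$ such that, for all $(\psi,\xi)\in\mathcal N$ and all $(\psi',\xi')\in\mathcal F$,*
$$\|F'-F\|_{L^2(J\times\mathcal O_0)}\le C\,\|r'-r\|_{L^2(\mathcal O)}.$$

Up to constants, the square of the right side is the excess stage 2 loss of DFIV. The square of the left side is the same loss under an instrument that draws the index uniformly from $J$.

## 4 Estimation Algorithm

We measure error in $L^2(\nu\times\mathcal O_0)$, where $\nu$ is a measure on treatments. Write $\alpha=s+\varsigma$, where $s>0$ is the smoothness of the features and $\varsigma\ge0$ is the degree of ill-posedness.

**Assumption 2.** Given $(Z,O)$, the error $Y-r_Z(O)$ is sub-Gaussian with a fixed parameter. Moreover,
$$\|\chi\|_{L^2(\nu)}\le C\|Q\chi\|_{L^2(J)}^{s/\alpha}\,\|\chi\|_{\mathcal H}^{1-s/\alpha}.$$

Our reference case is the *Laplace design* $X=m_Z(O)+V$. Here $V$ is independent of $(Z,O)$ and has characteristic function $(1+|\omega|^2)^{-\varsigma/2}$, with $\varsigma$ a positive even integer. We take $\mathcal H=C^s(\mathbb R^q)$, $J$ a cube, and $\nu$ Lebesgue measure on $J$. Since $\chi=(1-\Delta)^{\varsigma/2}Q\chi$, the displayed bound follows from the usual interpolation inequality.

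We have $n$ independent observations of $(Y,Z,O)$. Put
$$\rho_n=n^{-\alpha/(2\alpha+q)},\qquad \epsilon_n=\rho_n+n^{-\beta/(2\beta+p)}.$$

**Pilot Regression.** Suppose an independent stage 1 sample gives estimates $\hat T\psi(l,o)$ of $\Psi(m_l(o))$, with error at most $\eta\le1$ uniformly over $l$, $o$ and $\mathcal F$. Take a maximal $(\epsilon_n+2\eta)$-separated subset of $\mathcal F$ in the supremum distance of $(\hat T\psi,\xi)$. Let $(\hat\psi^0,\hat\xi)$ minimize over this subset the DFIV loss
$$\sum_i\big(Y_i-\xi(O_i)^\top\hat T\psi(Z_i,O_i)\big)^2.$$

**Feature Regression.** In the bound for the pilot, the error in $\hat\xi$ is amplified when $Q$ is inverted. We remove it by projecting out $\xi$, a device familiar from panel data (Chamberlain, 1992). This step takes $Q$, $m_l$ and $\pi_l$ as known. It uses trimming sets $K^*\subset\mathcal O$ and $J^*\subset I$, which Appendix B constructs from the first stage. Write $g\perp h$ if every component of $g$ is orthogonal in $L^2(J^*)$ to every component of $h$.

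Given current features, compute $\hat N$ from (1), and minimize
$$\sum_{i:\,O_i\in K^*}\Big(\frac{\hat N_{Z_i}(O_i)\,Y_i}{\pi_{Z_i}(O_i)}-\big(\hat N^\top[\Psi']\,\hat\xi\big)(O_i)\Big)^2\tag{2}$$
over a minimal $\rho_n$-net, in the supremum norm of $\Psi'$, of the set
$$\{\psi':\|\psi'\|_{\mathcal H}\le R',\ \Psi'-\hat\Psi^0\perp\hat\Psi^0\}.$$
Here $R'$ is a sufficiently large constant.

> **Algorithm 1**
> 1. Split the sample into $k_0+1$ equal parts, where $k_0=(p+2)^2$.
> 2. Compute $(\hat\psi^0,\hat\xi)$ on the first part, with $\eta=0$.
> 3. For $k=0,\dots,k_0-1$, form $\hat N$ from $\hat\Psi^k$ and minimize (2) on a new part to get $\hat\psi^{k+1}$.
> 4. Return $\hat f=\hat\xi^\top\hat\psi^{k_0}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $\delta>0$. For large $n$, uniformly over $\mathcal N$, the bounds in (a) and (b) hold with probability at least $1-\delta$.*

*(a) The pilot satisfies $\|\hat\xi^\top\hat\psi^0-f\|\le C(\epsilon_n+\eta)^{s/\alpha}$.*

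*(b) Algorithm 1 satisfies*
$$\|\hat f-f\|\le C\Big(n^{-\frac{s}{2s+2\varsigma+q}}+n^{-\frac{\beta}{2\beta+p}}\Big).$$

*(c) In the Laplace design, suppose that $\psi^\circ$ and $\xi^\circ$ have norms below $R$, that $\mathcal O_0$ has interior, and that $\|f^\circ\|>0$. Then no estimator improves the order of (b) uniformly over $\mathcal N$. This remains true for any instrument, continuous or not, that acts through $Q$.*

The first term in (b) is the classical IV rate without covariates (Hall and Horowitz, 2005; Chen and Reiss, 2011). The second is the rate for regression on $O$. Ill-posedness and the dimension of $O$ do not interact.

## 5 Examples

### 5.1 Heterogeneous First Stage

Let $X=a(O)+z_Z\,b(O)+V$, where the $z_l$ are distinct numbers and $V$ is independent of $(Z,O)$. A point is informative when $b\ne0$ there and $\nabla a,\nabla b$ are linearly independent.

The density requirement of Section 2.3 holds for every law of $V$ if $\mathcal B_X$ contains the smooth compactly supported functions. Indeed, a signed measure on $\mathcal T$ that annihilates $Q\mathcal B_X$ has an entire Fourier transform vanishing near the origin, so it is zero.

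Under Assumption 1 and completeness, three instrument values therefore identify almost every $f(x,o)=\xi_1(o)+\xi_2(o)\psi_2(x)$. The baseline, the effect size and the shape of the response are all unknown.

### 5.2 Homogeneous First Stage

Heterogeneity cannot be dropped. Take the Laplace design with $m_l(o)=a(o)+l$, and let $\varrho$ be smooth, positive, nonconstant and $1$-periodic. Then $\Psi'=\varrho\Psi$ and $\xi'=\xi/\varrho(a)$ fit, whatever $L$ and $p$ are. Yet $F'(t,o)=F(t,o)\varrho(t)/\varrho(a(o))$.

### 5.3 Exceptional Functions and the Demand Design

If $L<2d$, the words "almost every" cannot be dropped either. Choose $\Psi,\Psi'$ with $2d$ components that are linearly independent on $I$. On a ball where the $L\times2d$ matrix $([\Psi],[\Psi'])$ has constant rank, its kernel has a nonzero $C^d$ section $(\xi,-\xi')$. Multiplying this section by a bump function gives $r=r'$ and $F\ne F'$.

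The count $2d$ is sharp. The next result uses neither Assumption 1 nor a density for $O$.

**Proposition 1.** *In Section 5.1, let $V$ be Gaussian, let every $z_l$ be positive, and suppose that $b(O)$ has no atoms given $a(O)$. If $L\ge2d$, then every structural function of rank at most $d$ with exponentially bounded treatment features is identified among all such functions.*

*Proof.* Suppose $f'$ fits. Write $f-f'=\sum_{j\le e}\zeta_j(o)\chi_j(x)$ with $e\le2d$ and linearly independent $\chi_j$. The functions $Q\chi_j$ are entire and linearly independent. For fixed $a$, their span has a basis with distinct orders of vanishing $k_1<\dots<k_e$ at $a$.

The Taylor series of $b\mapsto\det(Q\chi_j(a+z_lb))_{l,j\le e}$ therefore starts with a nonzero multiple of $\det(z_l^{k_j})\,b^{\sum_jk_j}$. This coefficient is nonzero by Descartes' rule of signs. The determinant thus has countably many zeros $b$, and it is almost surely nonzero at $(a(O),b(O))$. Hence $\zeta(O)=0$ almost surely. ∎

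In the demand design used by Xu et al. (2021), the price is $25+(C+3)h(T)+V$ and the structural function has rank two. Only $T$ shifts the first stage, so Assumption 1 fails, but Proposition 1 applies. Any four fuel costs above $-3$ could replace the Gaussian instrument $C$ without losing identification in the rank-two model.

## 6 Conclusion

We have shown that the tensor product in DFIV changes what an instrument must provide. With a heterogeneous first stage, $d+1$ values suffice to learn $d$ unknown treatment features, at the same rate as with a continuous instrument.

Our constants come from compactness and are not explicit. The estimators are global minimizers, and we have not analyzed gradient training. Attaining the rate in Theorem 3(b) with an estimated first stage is left for future work.

## A Identification

In A.1–A.3 we take $2\le L\le d+1$. Statements involving $N$ assume $L=d+1$.

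### A.1 Operator View on a Cell

We work on small sets shaped so that the level sets of the $m_l$ do not shrink to points at the boundary. Let $o_0$ be informative, let $D_l$ be the Jacobian of $m_l$ at $o_0$, and let $\rho>0$. Define
$$I_l=\{m_l(o_0)+D_lu:|u|<\rho\},\qquad K=\{o:|o-o_0|<2\rho,\ m_l(o)\in I_l\text{ for all }l\}.$$
For small $\rho$, the following hold.

1. The closed ball of radius $2\rho$ about $o_0$ consists of informative points, and the $\bar I_l$ are disjoint subsets of $I$.
2. For each $t\in\bar I_l$, the open ball contains a point $o$ with $m_l(o)=t$ and $m_k(o)\in I_k$ for all $k\ne l$.
3. For some linear function $m_0(o)=\omega^\top o$, each $(m_0,m_l)$ is a submersion on the closed ball.

Property 1 follows by continuity. For property 3, choose $\omega$ outside the row spaces of the $D_l$.

For property 2, let $P_l$ project onto the row space of $D_l$, and write $t=m_l(o_0)+D_lu$ with $u=P_lu$ and $|u|\le\rho$. The inverse function theorem gives $o$ with $m_l(o)=t$ and $|o-o_0-u|/\rho\to0$, uniformly as $\rho\to0$. Distinct row spaces intersect trivially, so $\|P_kP_l\|<1$. Since $D_ku=D_kP_ku$, it follows that $m_k(o)\in I_k$.

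We call such a set $K$ a *cell*, with index set $J_K=\bigcup_lI_l$. Fix a countable family $\mathcal K$ of cells in which every informative point lies in cells of arbitrarily small radius.

On a cell, $(m_k,m_l)$ has a bounded density for distinct $k,l\in\{0,\dots,L\}$. For bounded $a$, the form $\int_Ka\,g(m_k)h(m_l)$ therefore has a bounded kernel and is compact on $L^2\times L^2$. Thus
$$\int_Ka\,g_n(m_k)\,h_n(m_l)\to0\quad\text{if } g_n\to0\text{ weakly and }h_n\text{ is bounded in }L^2.\tag{3}$$
By truncation, (3) also holds for $a\in L^2(K)$ when the $g_n$ are uniformly bounded.

An *$l$-leaf* is a nonempty, relatively open set of informative points in a level set of $m_l$. A continuous map $w_l$ into $\mathbb R^{k_l}$ is *$l$-spanning* if its values on every $l$-leaf in its domain span $\mathbb R^{k_l}$. Bounded weights $w=(w_l)$ are *coercive* on $K$ if, for some $c>0$,
$$\int_K\big(w_l^\top g(m_l)\big)^2\ge c\|g\|^2_{L^2(I_l)}\qquad\text{for all }l\text{ and }g.$$
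Coercivity is an open condition in the supremum norm. We allow $k_l=0$.

**Lemma 1.** *If each $w_l$ is bounded and $l$-spanning on the ball of $K$, then $w$ is coercive. If $w$ is coercive, the operator*
$$A:\bigoplus_lL^2(I_l;\mathbb R^{k_l})\to L^2(K),\qquad Ag=\sum_lw_l^\top g_l(m_l),$$
*has closed range and finite-dimensional kernel. Moreover, $L^2(E)$ has infinite dimension modulo $\operatorname{ran}A$ for every $E\subset K$ of positive measure.*

*Proof.* Fix $t_0\in\bar I_l$. Around the point given by property 2, take coordinates $(t,v)$ with $t=m_l$. The part of a small coordinate box with $t\in I_l$ lies in $K$. The matrix $\int w_lw_l^\top(t,v)\,dv$ over this box is positive definite at $t_0$, and hence near $t_0$. Compactness of $\bar I_l$ gives coercivity.

If $w$ is coercive, the diagonal blocks of $A^*A$ are invertible and the other blocks are compact. So $A$ has closed range and finite-dimensional kernel.

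We record a consequence. Suppose a subspace $W$ has finite dimension modulo $\operatorname{ran}A$, and $\phi_n\in\overline W$ tends weakly to zero. The projections of $\phi_n$ onto $(\operatorname{ran}A)^\perp$ lie in a finite-dimensional space, so they tend to zero in norm. With $g_n=A^+\phi_n$, this gives
$$\|\phi_n-Ag_n\|\to0,\qquad g_n\to0\text{ weakly}.\tag{4}$$
If $W=L^2(E)$ were such a subspace, we could take $\phi_n=1_E\cos(nm_0)$. Then (3) gives $\langle\phi_n,Ag_n\rangle\to0$, so $\|\phi_n\|\to0$ by (4). But $\|\phi_n\|^2\to|E|/2$. ∎

### A.2 A Transversality Lemma

**Lemma 2.** *Let $\mathcal B$ be a separable Banach space with a Gaussian measure of full support. Let $\mathcal U$ be a separable Banach space embedded continuously in a Hilbert space $H$, and let $\Sigma\subset\mathcal B\times\mathcal U$ be Borel. Suppose that at each point of $\Sigma$ there are bounded operators $A:H\to L^2(K)$ and $B:\mathcal B\to L^2(K)$ such that:*

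1. *$A$ has closed range and finite-dimensional kernel;*
2. *$B\mathcal B$ has infinite dimension modulo $\operatorname{ran}A$;*
3. *as distinct points $(a,u),(a',u')\in\Sigma$ approach the given point,*
$$\frac{\|A(u-u')+B(a-a')\|}{\|u-u'\|_H+\|a-a'\|}\to0.$$

*Then the projection of $\Sigma$ to $\mathcal B$ has measure zero.*

*Proof.* Fix a point of $\Sigma$. Let $\Pi$ project onto $\ker A$, and let $k=\dim\ker A$. The Cameron–Martin space is dense, so it contains a subspace $S$ of dimension $k+1$ on which $B$ is injective modulo $\operatorname{ran}A$. Hence
$$\|v\|+\|h\|_H\le C\big(\|Ah+Bv\|+\|\Pi h\|\big)\qquad(v\in S,\ h\in H).$$
By condition 3, the point has a neighborhood $\Sigma_0$ in $\Sigma$ on which
$$\|a-a'\|\le2C\|\Pi u-\Pi u'\|\qquad\text{whenever }a-a'\in S.$$
So the projection of $\Sigma_0$ meets each translate of $S$ in a Lipschitz image of a subset of $\mathbb R^k$. This image is Lebesgue null in the translate.

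The projection is an analytic set, hence measurable for the completed measure. The conditional laws on translates of $S$ are nondegenerate Gaussians, so the projection is null. Countably many such neighborhoods cover $\Sigma$. ∎

Condition 3 is automatic when $\Sigma$ lies in the zero set of a $C^1$ map on $\mathcal B\times H$ with partial derivatives $B$ and $A$.

### A.3 Regular Pairs

A pair is *regular* if it satisfies the conclusions of Lemmas 3–6.

**Lemma 3.** *For almost every $\psi$, the maximal minors of $[\Psi]$ are nonzero almost everywhere, the components of $\Psi$ are linearly independent on every nonempty open set, and each $N_l$ is $l$-spanning. Almost every $\xi$ is $l$-spanning for all $l$. Consequently $N_l\xi$ is $l$-spanning.*

*Proof.* By the density assumptions, the values of the drawn features at finitely many distinct points form a nondegenerate Gaussian vector. The first claim follows by Fubini's theorem, and the second by using a countable base.

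Take coordinates $(t,v)$ with $t=m_l$ from a countable atlas. Each $m_k$ with $k\ne l$ is a submersion on an $l$-leaf. So any leaf contains points $(t,v_1),\dots,(t,v_{q+1})$, with rational $v_i$, at which the $d(q+1)$ values $m_k(t,v_i)$ are distinct. They stay distinct as $t$ ranges over a small compact rational box.

The drawn features at these values form a Gaussian vector $G(t)$, whose density is bounded uniformly in $t$. If $N_l$ vanishes on the leaf, then $G(t)$ lies in a fixed algebraic set of codimension at least $q+1$.

Restrict to the event $\|\Psi\|_{C^1}\le R_0$, and take a grid of mesh $h$ in the box. At the nearest grid point, $G$ is then within $Ch$ of a bounded part of the algebraic set. The probability that this happens at some grid point is at most $Ch^{-q}h^{q+1}$, which tends to zero. A countable union over all choices shows that $N_l$ vanishes identically on no leaf.

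For $\xi$, use the same argument with $q+1$ disjoint groups of $d$ points on the leaf. If $\xi$ fails to span, each group has zero determinant. Finally, every leaf contains a smaller leaf on which $N_l\ne0$. ∎

**Lemma 4.** *For almost every $\psi$ and every $K\in\mathcal K$, if $\chi\in L^2(J_K)$ and $N^\top[\chi]=0$ on $K$, then $\chi$ is a linear combination of the components of $\Psi$.*

*Proof.* Let $\Sigma$ be the set of counterexamples $(\psi,\chi)$, with $\psi$ in a Borel set of full measure on which Lemma 3 holds. It lies in the zero set of the bounded multilinear map $\det([\chi],[\Psi])$. The derivative in $\chi$ is the operator $A$ of Lemma 1 with weights $N_l$. It remains to check condition 2 of Lemma 2.

At a point of $\Sigma$ we have $[\chi]=[\Psi]\lambda$ for a measurable $\lambda:K\to\mathbb R^d$. By Cramer's rule, $N_l\lambda_j\in L^2(K)$. The derivative in $\psi$ is
$$B\dot\psi=-\sum_j\lambda_j\,N^\top[Q\dot\psi_j].$$
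Suppose its range has finite dimension modulo $\operatorname{ran}A$. Fix $l$ and a drawn feature $j$, and put $e_n(t)=\cos(nt_1)$. The sets $\bar I_k$ are disjoint and $Q\mathcal B_X$ is dense, so the closure of the range of $B$ contains $\phi_n=N_l\lambda_je_n(m_l)$. This sequence tends weakly to zero. By (4), the two functions
$$N_l\big(\lambda_je_n(m_l)-g_n(m_l)\big)\qquad\text{and}\qquad\sum_{k\ne l}N_k\,g_n(m_k)$$
have a difference that tends to zero. By (3), their inner product also tends to zero. Hence the first function tends to zero in norm.

Let $\bar\lambda(m_l)$ be the conditional mean of $\lambda_j$ given $m_l$ under the weight $N_l^2$. The squared norm of the first function is at least
$$\int_KN_l^2\big(\lambda_j-\bar\lambda(m_l)\big)^2e_n(m_l)^2\ \longrightarrow\ \frac12\int_KN_l^2\big(\lambda_j-\bar\lambda(m_l)\big)^2.$$
Since $N_l\ne0$ almost everywhere, $\lambda_j$ is a function of $m_l$. This holds for every $l$.

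By property 2, each $t\in I_1$ is attained in $K$, where $(m_1,m_2)$ is locally part of a coordinate system. A function of $m_1$ that is also a function of $m_2$ is therefore locally constant on $I_1$, and hence constant. So $\lambda_j$ is constant for every drawn feature. If there is an intercept, then $\lambda_1=\chi(m_l)-\sum_{j>1}\lambda_j\Psi_j(m_l)$ for each $l$, so $\lambda_1$ is constant too.

Thus $\chi=\lambda^\top\Psi$ on $J_K$, contrary to the definition of $\Sigma$. Condition 2 holds, and Lemma 2 applies. ∎

**Lemma 5.** *Fix $\psi$ as in Lemmas 3 and 4. For almost every $\xi$ and every $K\in\mathcal K$, if $g\in L^2(J_K;\mathbb R^d)$ and $N^\top[g]\xi=0$ on $K$, then $g=M\Psi$ for a constant matrix $M$.*

*Proof.* Put $c=[g]^\top N$. Let $\Sigma$ be the set of solutions $(\xi,g)$ with $c\ne0$ in $L^2$, where $\xi$ lies in a Borel set of full measure on which Lemma 3 holds. The equation is bilinear. Its derivative in $g$ has the spanning weights $N_l\xi$. Its derivative in $\xi$ is $\dot\xi\mapsto c^\top\dot\xi$, whose range is dense in $L^2(\{c\ne0\})$.

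By Lemmas 1 and 2, for almost every $\xi$ all solutions have $c=0$. Now apply Lemma 4 to each component of $g$. ∎

The last lemma handles distant competitors. Their weights need not be spanning, so we first reduce to a case in which they are.

**Lemma 6.** *Fix $\psi$. For almost every $\xi$, the following holds for every $C^d$ map $\Psi'$ and every open set $U$ of informative points on which $[\Psi']$ has constant rank. If $r\in\operatorname{col}[\Psi']$ almost everywhere on $U$, then $\operatorname{col}[\Psi]\subset\operatorname{col}[\Psi']$ on $U$.*

*Proof. Step 1: a failure gives a relation.* Suppose $[\Psi_j](o_1)\notin\operatorname{col}[\Psi'](o_1)$. Choose columns of $[\Psi']$ that form a basis of its column space near $o_1$. Add constant columns so that, together with $[\Psi_j](o_1)$, they form a basis of $\mathbb R^L$.

We obtain an $L\times(L-1)$ matrix $\mathbf u(o)$ whose $l$th row is a $C^d$ function $u_l$ of $m_l(o)$. On some open set,
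$$\det(r,\mathbf u)=c^\top\xi=0,\qquad c:=\big(\det([\Psi_i],\mathbf u)\big)_{i\le d}\ne0.\tag{5}$$
Call any such matrix, on any nonempty open set of informative points, a *relation*. Call an entry *frozen* if it is a rational constant. Choose a relation with as many frozen entries as possible.

*Step 2: this relation has spanning weights on some open set.* Let $w_l$ be the vector of cofactors in $\det(r,\mathbf u)$ of the unfrozen entries of $u_l$. It is $C^d$ and does not involve $u_l$. Let $k\le d$ be its length, and suppose $k\ge1$.

In coordinates $(t,v)$ with $t=m_l$, let $E_i$ be the span of the $v$-derivatives of $w_l$ of order at most $i$, with $E_{-1}=\{0\}$. Shrink to a box on which $E_0,\dots,E_{k-1}$ have constant dimensions. If $E_{k-1}=\mathbb R^k$, then $w_l$ is $l$-spanning on the box.

Otherwise $E_i=E_{i+1}$ for some $-1\le i\le k-2$. Then $E_i$ is closed under differentiation in $v$, so it depends only on $t$. It is a proper subspace, and it equals the span of the values of $w_l(t,\cdot)$. Locally in $t$, finitely many of these values form a $C^d$ basis. So $E_i$ has a nonzero $C^d$ normal vector $\gamma(t)$.

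Adding a multiple $b(t)\gamma(t)$ to the unfrozen entries of $u_l$ leaves $\det(r,\mathbf u)$ unchanged. Choose a point $t_0$, a coordinate $j$ with $\gamma_j(t_0)\ne0$, and a rational $\kappa$ near $u_{lj}(t_0)$. Taking $b=(\kappa-u_{lj})/\gamma_j$ freezes one more entry. If $\kappa$ is close enough, $c$ remains nonzero on a smaller open set. This contradicts maximality.

After shrinking once for each $l$, all the weights are spanning. By Lemma 1, they are coercive on some $K\in\mathcal K$ whose closed ball lies in the resulting open set.

*Step 3: such relations are exceptional.* There are countably many choices of $K$, of frozen positions and of frozen values. Fix one. Let $\mathcal U$ be the space of continuous unfrozen entries on the sets $\bar I_l$, and let $H$ be the corresponding $L^2$ space. Let $\Sigma$ be the Borel set of $(\xi,u)$ that satisfy (5) on $\bar K$ and have coercive weights.

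Subtract (5) at two points of $\Sigma$, and apply the mean value formula at each $o$. This gives
$$\sum_l\bar w_l^\top(u_l-u_l')(m_l)+\bar c^\top(\xi-\xi')=0.$$
As both points approach a given point of $\Sigma$, the coefficients $\bar w_l$ and $\bar c$ converge uniformly to its $w_l$ and $c$. So condition 3 of Lemma 2 holds, with $A$ as in Lemma 1 and $B\dot\xi=c^\top\dot\xi$. The range of $B$ is dense in $L^2(K)$, so Lemma 1 gives conditions 1 and 2. Lemma 2 finishes the proof. ∎

### A.4 Proof of Theorem 1

(a) First let $L=d+1$, and let $(\psi,\xi)$ be regular. For a fitting competitor, $[\Psi']$ has locally constant rank on a dense open set. By Lemmas 3 and 6, the column spaces of $[\Psi]$ and $[\Psi']$ coincide on a dense set. Continuity gives $N^\top[\Psi']=0$ everywhere.

By Lemma 4, $\Psi'=M_K\Psi$ on each $J_K$. These matrices agree on overlapping index sets, by the linear independence in Lemma 3. Since $I$ is connected, they all equal one matrix $M$.

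Now $[\Psi](M^\top\xi'-\xi)=0$ almost everywhere, so $M^\top\xi'=\xi$. The values of $\xi$ span $\mathbb R^d$, so $M$ is invertible. For $L>d+1$, use the cells of every subset of $d+1$ instrument values.

(b) Draw $\psi'$ independently from the same law as $\psi$. By Lemma 3, $[\Psi']$ has rank $L$ almost everywhere, so $\xi'=[\Psi']^+r$ fits. This $\xi'$ is $C^d$ wherever the rank is $L$. Equality of $F$ and $F'$ would put the components of $\Psi$ in the span of those of $\Psi'$ on $I$, which has probability zero.

Finally, $[\Psi]$ has rank $L$ almost everywhere. By Lemma 6, every fitting competitor therefore has rank at least $L$. ∎

## B Stability

Since $I$ is open and connected, $J\cup\bigcup_lm_l(\mathcal O_0)$ lies in a compact connected set $J'\subset I$. Choose finitely many cells in $\mathcal K$ whose index sets each meet $J'$ and together cover it. Let $K^*$ be the union of these cells, and $J^*$ the union of their index sets. Write $\|\cdot\|_*$ for the $L^2(J^*)$ norm.

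Let $\mathcal G$ be the set of invertible $M$ such that $M\Psi^\circ$ on $J^*$ and $M^{-\top}\xi^\circ$ on $K^*$ obey the uniform bounds of $\mathcal F$. By Lemma 3, both $M$ and $M^{-1}$ are bounded on $\mathcal G$, so $\mathcal G$ is compact.

**Lemma 7.** *There are $\delta_1,C>0$ with the following property. Let $M\in\mathcal G$. Suppose $\Psi^1,\Psi^2$ are uniformly within $\delta_1$ of $M\Psi^\circ$ on $J^*$, and $\xi^1$ is uniformly within $\delta_1$ of $M^{-\top}\xi^\circ$ on $K^*$. With $N^1$ computed from $\Psi^1$,*
$$\|g\|_*\le C\,\|(N^1)^\top[g]\,\xi^1\|_{L^2(K^*)}\qquad\text{whenever }g\perp\Psi^2.$$

*Proof.* By Lemmas 1 and 5, on each chosen cell there is a matrix $M_K$ with
$$\|g-M_K\Psi^\circ\|_{L^2(J_K)}\le C\|(N^\circ)^\top[g]\xi^\circ\|_{L^2(K^*)}.$$
When two index sets overlap, linear independence of $\Psi^\circ$ on the overlap bounds the difference of their matrices by a multiple of the same quantity. Since $J'$ is connected, such overlaps link all the chosen cells. So one matrix serves on all of $J^*$. This proves the claim for the identity matrix and no perturbation.

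For general $M$, the unperturbed operator is $g\mapsto\det M\,(N^\circ)^\top[M^{-1}g]\xi^\circ$. The bound is therefore uniform over $\mathcal G$. Both the operator and the projection onto the span of $\Psi^2$ vary continuously in operator norm under uniform perturbations. ∎

**Lemma 8.** *There are a neighborhood $\mathcal N$ and $\epsilon_0,C>0$ with the following property. Let $(\psi,\xi)\in\mathcal N$ and $(\psi',\xi')\in\mathcal F$ satisfy $\|r'-r\|\le\epsilon_0$. Then, for some $M$ with $|M|,|M^{-1}|\le C$, the pair $\tilde\psi=M\psi$, $\tilde\xi=M^{-\top}\xi$ satisfies $\tilde\Psi-\Psi'\perp\Psi'$ and*
$$\|\Psi'-\tilde\Psi\|_*+\|\xi'-\tilde\xi\|_{L^2(\mathcal O_0)}\le C\|r'-r\|.$$
*Moreover, $\Psi'$, $\tilde\Psi$ and $\xi'$ meet the closeness conditions of Lemma 7 with $\delta_1/2$.*

*Proof.* Take any sequence with $(\Psi,\xi)\to(\Psi^\circ,\xi^\circ)$ and $\|r'-r\|\to0$. By the Arzelà–Ascoli theorem, $(\Psi',\xi')$ has a subsequence that converges in $C^d$, and the limit fits $r^\circ$. The proof of Theorem 1(a) applies to every $C^d$ map $\Psi'$. So the limit equals $(M_0\Psi^\circ,M_0^{-\top}\xi^\circ)$ on $J^*$ and $K^*$, for some $M_0\in\mathcal G$.

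Thus, for small $\mathcal N$ and $\epsilon_0$, the pair $(\Psi',\xi')$ is as close as we wish to a pair of this form. The matrix
$$M=\Big(\int_{J^*}\Psi'\Psi'^\top\Big)\Big(\int_{J^*}\Psi\,\Psi'^\top\Big)^{-1}$$
is then close to $M_0$. It gives the orthogonality and closeness claims.

Put $g=\Psi'-\tilde\Psi$. We have the exact identity
$$r'-r=[g]\,\xi'+[\tilde\Psi](\xi'-\tilde\xi).\tag{6}$$
Multiplying by $\tilde N^\top$ removes the last term, so Lemma 7 gives $\|g\|_*\le C\|r'-r\|$.

On $\mathcal O_0$, the smallest singular value of $[\tilde\Psi]$ is bounded below, and each $m_l$ has a bounded density supported in $J^*$. So (6) also bounds $\xi'-\tilde\xi$. ∎

**Proof of Theorem 2.** If $\|r'-r\|\le\epsilon_0$, apply Lemma 8 to
$$F'-F=\xi'^\top(\Psi'-\tilde\Psi)+(\xi'-\tilde\xi)^\top\tilde\Psi.$$
Otherwise the claim follows from the boundedness of $\mathcal F$. ∎

## C Convergence Rates

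We use three standard facts.

- A Hölder ball of order $\alpha$ in dimension $q$ has metric entropy at most $C\epsilon^{-q/\alpha}$ in the supremum norm.
- A function with bounded Lipschitz norm on a convex body of dimension at most $p$ satisfies $\|h\|_\infty\le C\|h\|_2^{2/(p+2)}$.
- Let $\hat h$ be the least squares fit in a finite, uniformly bounded class $\mathcal C$. Suppose the regression function $h_*$ is bounded and the errors are conditionally sub-Gaussian. Bernstein's inequality and a union bound give, with probability $1-\delta$,
$$\|\hat h-h_*\|\le C\Big(\min_{h\in\mathcal C}\|h-h_*\|+\sqrt{\log(2|\mathcal C|/\delta)/n}\Big).\tag{7}$$

**Proof of Theorem 3(a).** The pilot's search set is $\epsilon_n$-separated in $(\Psi,\xi)$. Its log-cardinality is therefore at most $C(\epsilon_n^{-q/\alpha}+\epsilon_n^{-p/\beta})\le Cn\epsilon_n^2$. By (7), $\hat r=[\hat\Psi^0]\hat\xi$ satisfies $\|\hat r-r\|\le C(\epsilon_n+\eta)$.

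If this bound exceeds $\epsilon_0$, the claim follows from boundedness. Otherwise take $(\tilde\psi,\tilde\xi)$ from Lemma 8. For any $\psi'$ of bounded norm, Assumption 2 gives
$$\|\hat\xi^\top\psi'-f\|\le C\|\Psi'-\tilde\Psi\|_*^{s/\alpha}+C\|\hat\xi-\tilde\xi\|_{L^2(\mathcal O_0)}.\tag{8}$$
Take $\psi'=\hat\psi^0$. ∎

**Proof of Theorem 3(b).** Keep $(\tilde\psi,\tilde\xi)$ from (a), with $\eta=0$. For large $R'$, the map $\tilde\psi$ belongs to the set covered by the net in (2). Put $e_k=\|\hat\Psi^k-\tilde\Psi\|_*$, so that $e_0\le C\epsilon_n$.

Apply the Lipschitz interpolation bound to $\hat r-r$ on $\mathcal O$, and to $\hat\Psi^0-\tilde\Psi$ on each ellipsoid of $J^*$. Then (6) gives
$$\sup_{K^*}\big|[\tilde\Psi](\hat\xi-\tilde\xi)\big|\le C\epsilon_n^{2/(p+2)}.$$

Condition on the earlier parts of the sample, and suppose $e_k\le C\epsilon_n$. On $K^*$, the regression function in (2) is $\hat N^\top r=\hat N^\top[\tilde\Psi]\tilde\xi$. Since $\tilde N^\top[\tilde\Psi]=0$, the candidate $\tilde\psi$ misses it by
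$$\hat N^\top[\tilde\Psi](\hat\xi-\tilde\xi)=(\hat N-\tilde N)^\top[\tilde\Psi](\hat\xi-\tilde\xi).$$
Each $m_l$ maps $K^*$ into $J^*$ with bounded density, so $\|\hat N-\tilde N\|_{L^2(K^*)}\le Ce_k$. The net has log-cardinality at most $Cn\rho_n^2$. By (7) and the triangle inequality,
$$\big\|\hat N^\top[\hat\Psi^{k+1}-\tilde\Psi]\,\hat\xi\big\|_{L^2(K^*)}\le C\big(\rho_n+\epsilon_n^{2/(p+2)}e_k\big).$$

For large $n$, interpolation puts $\hat\Psi^k$ uniformly within $\delta_1/2$ of $\tilde\Psi$ on $J^*$. Also $\hat\Psi^{k+1}-\tilde\Psi\perp\hat\Psi^0$. Lemma 7 therefore gives
$$e_{k+1}\le C\big(\rho_n+\epsilon_n^{2/(p+2)}e_k\big).$$
This continues the induction. Since $\epsilon_n\le2n^{-1/(p+2)}$, after $k_0=(p+2)^2$ rounds we have $e_{k_0}\le C\rho_n$. A union bound over the rounds and (8) finish the proof. ∎

**Proof of Theorem 3(c).** Let $Y$ equal $\mathbb E[f(X,O)\mid Z,O]$ plus independent standard Gaussian noise, as in Chen and Reiss (2011). This satisfies the model, and observing $X$ adds no information about $f$. For any instrument acting through $Q$, the Kullback–Leibler divergence between the samples under two pairs is at most $\frac n2\|F-F'\|_\infty^2$.

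Choose $j$ with $\|\xi_j^\circ\psi_j^\circ\|>0$. Perturb $\Psi_j^\circ$ by
$$c\,h^\alpha\sum_i\sigma_i\,\phi\big((t-t_i)/h\big),\qquad\sigma_i\in\{0,1\},$$
using of the order of $h^{-q}$ disjoint smooth bumps in $J$. The matching perturbation of $\psi_j^\circ$ is obtained by applying $(1-\Delta)^{\varsigma/2}$. Its $C^s$ norm is at most $Cc$, and each bump has squared $L^2$ norm of order $c^2h^{2s+q}$. For small $c$ and $h$, all these pairs lie in $\mathcal N$.

The Varshamov–Gilbert bound gives $\exp(c'h^{-q})$ of them whose structural functions are separated by a multiple of $ch^s$. Their divergences are at most $Cc^2nh^{2\alpha}$. With $h=n^{-1/(2\alpha+q)}$ and small $c$, Fano's inequality shows that every estimator errs by a multiple of $h^s$, with probability bounded away from zero, at one of these pairs.

The same argument applies to perturbations of $\xi_j^\circ$ by bumps of height $ch^\beta$ in $\mathcal O_0$, with $h=n^{-1/(2\beta+p)}$. It gives the second term. ∎
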